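# On the Inconsistency of Decomposition in Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Most consistent multi-label methods decompose the task into binary classification or regression problems. It has remained unclear whether any standard criterion needs a loss that treats the labels jointly. We show that *coverage* does. With $q$ labels, a joint convex surrogate with one output per label converges to at most twice the Bayes risk. A second such surrogate is exactly consistent for the set-valued form of coverage. In contrast, every decomposition into $2^{o(\sqrt q)}$ subproblems, with any base losses and any prediction rule, has risk tending to one on distributions whose Bayes risk tends to zero. Stacking a few layers does not help: $T$ adaptive layers need $\exp(\Omega(q^{1/(2^{T+1}-2)}))$ subproblems, and polynomially many subproblems need $(1-o(1))\log_2\log_2 q$ layers. For general convex losses, we prove that polynomially many layers are necessary. This answers, for statistical queries and convex optimization, a question of Dagan and Feldman on rounds of interaction.

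**Keywords:** Multi-Label Learning, Surrogate Loss, Bayes Consistency, Label Correlation, Coverage, Statistical Queries

## 1. Introduction

A document may discuss several topics, and an image may show several objects. With $q$ candidate labels there are $2^q$ possible label sets, and the usual response is to split the task into simpler problems. One may train a classifier for every label or pair of labels, or regress on a code of the label set (Hsu et al., 2009).

Gao and Zhou (2013) began the study of consistency for multi-label surrogate losses. They showed that independent, possibly weighted, binary problems are consistent for hamming loss and partial ranking loss. They also noted that such methods neglect label correlation, and they left its role in consistency open.

Later results have favored decomposition. A loss matrix of low rank always admits a consistent least squares surrogate of low dimension (Ramaswamy et al., 2013). This handles one-error, precision, recall, average precision and $F_1$ (see also Zhang et al., 2020). Polynomially many regressions achieve any fixed accuracy for the Jaccard index (Zhang, 2026), and random sign codes do the same for subset accuracy. Of the ten criteria listed by Gao and Zhou, only coverage remains. It measures how far down a label ranking one must go to find all relevant labels (Schapire and Singer, 2000).

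This record raises a basic question: can a joint convex surrogate achieve something that no decomposition of reasonable size can approach? We prove that for coverage it can, and that the gap is asymptotically the whole range of the loss.

### 1.1. Our Contributions

We first define decompositions of depth $T$ and width $m$. Depth one includes binary relevance, output codes, pairwise ranking losses and conditional random fields. Greater depth lets the subproblems depend on earlier outputs. We give a general condition under which all such methods fail (Theorem 5).

For coverage, we give a joint convex surrogate with $q$ outputs that is within a factor of two of the Bayes risk. For its set-valued form we give one that is exactly consistent (Theorems 7 and 8). Our main result, Theorem 10, shows that shallow decompositions have risk near one for both criteria, on distributions with Bayes risk near zero. At depth one, the exponent $\sqrt q$ is optimal up to a logarithmic factor.

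For general convex Lipschitz losses in dimension $K$, we prove that polynomial depth is necessary (Theorem 16). In particular, statistical query algorithms with polynomially many queries of inverse-polynomial tolerance need $\Omega((K/\log K)^{1/3})$ rounds.

### 1.2. Related Work

The negative results of Gao and Zhou (2013) concern particular families of surrogates, and univariate losses avoid them for partial ranking loss (see also Dembczyński et al., 2012). Mao et al. (2024) designed consistent surrogates that account for label correlation. Ramaswamy and Agarwal (2016) developed lower bounds on the dimension of exactly consistent convex surrogates. For classification with abstention, a joint loss has exponentially fewer outputs than the rank of the loss matrix (Ramaswamy et al., 2018). Random codes remove that advantage once a constant error is allowed, whereas our separation survives any constant error.

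The closest work is that of Dagan and Feldman (2020). They proved exponential lower bounds for learning large-margin classifiers and convex linear models with one round of statistical queries, and asked whether a small number of rounds suffices. Earlier multi-round bounds for convex optimization restrict the algorithm to local information such as gradients (Nemirovski, 1994; Smith et al., 2017). To our knowledge, ours are the first without this restriction.

Several ingredients are borrowed.

- Our encoding combines moment matching with a random key, as do Dagan and Feldman (2020) and the pattern matrix method (Sherstov, 2011). What is new is that it hides an arbitrary coverage problem inside another one, so it can be iterated.
- Lemma 13 is a form of the dual polynomial for OR (Špalek, 2008; Bogdanov et al., 2016).
- Alon et al. (2015) used a recursion of similar growth for matching in a different communication model.
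- Theorem 16 combines pointer chasing (Nisan and Wigderson, 1993) with the hardness of point-line incidence for statistical queries (Feldman, 2017).

Our positive results adapt classical ideas from combinatorial optimization, which we credit where they are used.

### 1.3. Organization

Section 2 fixes notation, and Section 3 develops the general condition. Section 4 treats coverage, and Section 5 treats general convex losses. Section 6 proves the lemmas. Section 7 summarizes the results and lists open problems.

## 2. Preliminaries

We identify a label vector with its set $y\subseteq[q]$ of relevant labels. Let $\mathcal Y=2^{[q]}$, and let $\Lambda$ be the set of distributions on $\mathcal Y$. For $p\in\Lambda$ and $\varphi:\mathcal Y\to\mathbb R$, write $p(\varphi)=\sum_y p_y\varphi(y)$. We write $I[\cdot]$ for the indicator and $\delta_y$ for a point mass. A ranking is a permutation $\pi$, where $\pi(i)$ is the position of label $i$.

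**Definition 1.** *The coverage loss of a ranking $\pi$ and the cut-off loss of a set $S\subseteq[q]$ are*
$$L_{\rm cov}(\pi,y)=\frac1q\max_{i\in y}\,(\pi(i)-1),\qquad L_{\rm cut}(S,y)=I[y\not\subseteq S]+\frac{|S|}q .$$

Maxima and minima over the empty set are taken to be zero. The cut-off loss is the set-valued form of coverage: the learner must also decide where to stop reading the ranking. It is a penalized version of finding a small set that contains all relevant labels with high probability (Cauchois et al., 2021). Returning every label costs one. If $S_j(\pi)$ denotes the first $j$ labels of $\pi$, then
$$L_{\rm cov}(\pi,y)=\frac1q\sum_{j=1}^{q-1}I[y\not\subseteq S_j(\pi)].\tag{1}$$

The conditional risk of a prediction $a$ is $l(p,a)=p(L(a,\cdot))$, and $l^*(p)=\min_a l(p,a)$. A surrogate is a below-bounded function $\Psi:\mathbb R^K\times\mathcal Y\to\mathbb R$, used with a prediction function $F$ on $\mathbb R^K$. We set
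$$W(p,f)=p(\Psi(f,\cdot)),\qquad W^*(p)=\inf_f W(p,f).$$
Averaging $l,l^*,W,W^*$ over the instance $x$, with $p=\Pr(\cdot\mid x)$, gives the risks $R,R^*,R_\Psi,R_\Psi^*$. The pair $(\Psi,F)$ is *consistent* if, for every distribution, $R_\Psi(f_n)\to R_\Psi^*$ implies $R(F\circ f_n)\to R^*$. For negative results it suffices to exhibit one $p$ and use it at every instance.

## 3. Consistency of Decompositions

**Definition 2.** *A surrogate has width at most $m$ if it can be written as*
$$\Psi(f,y)=\psi(y)+g_0(f)+\sum_{j=1}^m g_j(f)\varphi_j(y)$$
*for arbitrary real functions $\psi,g_j,\varphi_j$.*

No convexity or continuity is required. The main examples are as follows.

- A sum of $m$ binary problems, $\sum_j \big(c_j^+(y)\phi(f_j)+c_j^-(y)\phi(-f_j)\big)$, has width at most $2m$. The relabelings and costs $c_j^\pm$ may depend on all the labels.
- A pairwise loss $a_y\sum_{i\in y,\,j\notin y}\phi(f_i-f_j)$ has width at most $q(q-1)$, for every $\phi$ and all penalties $a_y$.
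- Least squares regression on an $m$-dimensional code of $y$ has width at most $m$. So does the log-loss of a conditional random field with $m$ label features.

The minimizing sequences of $W(p,\cdot)$ depend only on $p(\varphi_1),\dots,p(\varphi_m)$. We therefore grant the learner these numbers exactly, and we let it repeat the process.

**Definition 3.** *A decomposition of depth $T$ and width $m$ is a deterministic procedure with $T$ layers. In each layer it chooses $m$ targets $\varphi:\mathcal Y\to\mathbb R$ as an arbitrary function of the earlier answers, and receives their expectations $p(\varphi)$. It then returns a prediction as an arbitrary function of all the answers.*

This describes the large-sample limit, at one instance, of $T$ stacked learners whose surrogates have width $m$ and may depend on earlier outputs. Minimizing one fixed surrogate of width $m$ counts as one layer, however many iterations it takes.

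A *statistical query algorithm* (Kearns, 1998) with $T$ rounds and $m$ queries per round is defined similarly. Its targets take values in $[-1,1]$, any answer within a tolerance $\tau$ of $p(\varphi)$ is valid, and it may be randomized.

Our lower bounds use distributions that reveal only one hidden key per layer.

**Definition 4.** *Let $\omega=(\omega_1,\dots,\omega_{T+1})$ consist of independent, finitely valued keys. Distributions $p_\omega\in\Lambda$ form a $(T,\sigma)$-keyed family if there are $\bar p_t\in\Lambda$, depending only on $\omega_1,\dots,\omega_t$, such that*
$$\mathbb E_{\omega_t,\dots,\omega_{T+1}}\,|p_\omega(\varphi)-\bar p_t(\varphi)|\le\sigma$$
*for every $t\in[T]$, every value of $(\omega_1,\dots,\omega_{t-1})$ and every fixed $\varphi:\mathcal Y\to[-1,1]$.*

The next theorem shows that $T$ layers cannot make use of the last key.

**Theorem 5.** *Let $(p_\omega)$ be a $(T,\sigma)$-keyed family.*

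*(a) Suppose $0<\eta<1$ and $(5m)^{T+1}\sigma\le\eta^2$. For every decomposition of depth $T$ and width $m$ there is a prediction $a=a(\omega_1,\dots,\omega_T)$ with the following property. With probability at least $1-\eta$ over $\omega$, the decomposition returns $a$ on $(1-\eta)p_\omega+\eta\nu$ for some $\nu\in\Lambda$.*

*(b) Answer a statistical query $\varphi$ in round $t$ by $\bar p_t(\varphi)$ if this is valid for $p_\omega$, and by $p_\omega(\varphi)$ otherwise. For each value of the algorithm's coins, there is a prediction $a(\omega_1,\dots,\omega_T)$ that it returns with probability at least $1-Tm\sigma/\tau$.*

Part (a) must cope with exact answers to targets of any size. We use the following lemma, proved in Section 6.1.

**Lemma 6.** *Let $V\subseteq V'$ be linear spaces of functions on $\mathcal Y$, and let $d=\dim V'-\dim V$. Suppose restriction to $Z\subseteq\mathcal Y$ is a bijection from $V$ to $\mathbb R^Z$. Then there are points $y_1,\dots,y_d$ and functions $c_1,\dots,c_d$ spanning a complement of $V$ in $V'$ such that*
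$$|c_j|\le1,\qquad c_j|_Z=0,\qquad c_j(y_i)=I[i=j].$$
*Moreover, restriction to $Z'=Z\cup\{y_1,\dots,y_d\}$ is a bijection from $V'$ to $\mathbb R^{Z'}$.*

**Proof of Theorem 5:** For (b), run the algorithm with the answers $\bar p_t(\varphi)$. By induction, the queries of round $t$ depend only on $\omega_1,\dots,\omega_{t-1}$, and the output depends only on $\omega_1,\dots,\omega_T$. By Markov's inequality, each answer is invalid with probability at most $\sigma/\tau$. A union bound proves (b).

For (a), we again simulate the answers, extending the decomposition arbitrarily to answers that no distribution produces. Let $V_0$ be the space of constants and fix a point $y_0$. Let $V_t$ be spanned by $V_{t-1}$ and the targets of layer $t$. Starting from $Z=\{y_0\}$, Lemma 6 supplies at most $m$ functions $c_{t,j}$ and points $y_{t,j}$ for each layer.

Put $\tau_t=\eta(5m)^{-t}$. Define a linear functional $\mathsf A$, layer by layer, through
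$$\mathsf A(1)=1,\qquad \mathsf A(c_{t,j})=(1-\eta)\bar p_t(c_{t,j})+\tau_t .$$
Answer each target $\varphi$ by $\mathsf A(\varphi)$. As before, $c_{t,j}$ depends only on $\omega_1,\dots,\omega_{t-1}$, and the output $a$ depends only on $\omega_1,\dots,\omega_T$.

By Markov's inequality, the bounds
$$|p_\omega(c_{t,j})-\bar p_t(c_{t,j})|\le\tau_t/2\quad\text{for all }t,j\tag{2}$$
fail with probability at most $\sum_{t}2m\sigma/\tau_t\le(5m)^{T+1}\sigma/\eta\le\eta$.

Assume (2). We construct a distribution for which all the simulated answers are exact. For $t=T,\dots,1$, define
$$w_{t,j}=\tau_t+(1-\eta)\big(\bar p_t(c_{t,j})-p_\omega(c_{t,j})\big)-\sum_{s>t}\sum_i w_{s,i}\,c_{t,j}(y_{s,i}).$$
We have $\sum_{s>t}2m\tau_s\le 2m\tau_t/(5m-1)\le\tau_t/2$. Downward induction therefore gives $0\le w_{t,j}\le2\tau_t$. The same estimate with $t=0$ gives $w_0:=\eta-\sum_{t,j}w_{t,j}\ge\eta/2$. Hence
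$$p'=(1-\eta)p_\omega+w_0\delta_{y_0}+\sum_{t,j}w_{t,j}\delta_{y_{t,j}}$$
is a distribution of the required form.

The function $c_{t,j}$ vanishes at $y_0$, at the points of earlier layers, and at the other points of layer $t$. So the definition of $w_{t,j}$ gives $p'(c_{t,j})=\mathsf A(c_{t,j})$. Thus $p'$ agrees with $\mathsf A$ on $V_T$, and the decomposition returns $a$ on $p'$. □

## 4. Consistency w.r.t. Coverage

### 4.1. Consistency of Joint Surrogate Losses

Consider the following convex surrogates on $\mathbb R^q$:
$$\Psi_{\rm cut}(f,y)=\max_{i\in y}(1-f_i)_++\frac1q\sum_{i=1}^q(f_i)_+,\qquad \Psi_{\rm cov}(f,y)=\frac12\|f\|_2^2-\min_{i\in y}f_i .$$
Both couple the labels through the relevant label with the lowest score, and both can be evaluated in time $O(q)$. On $[0,1]^q$, the first is the Lovász extension of $L_{\rm cut}$ (Lovász, 1983).

The scores $f_i$ divide $(0,1)$ into at most $q+1$ open intervals. Let $F_{\rm cut}(f)=\{i:f_i>\theta\}$ for $\theta$ in the leftmost longest interval. Let $F_{\rm cov}(f)$ rank the labels by decreasing score, breaking ties by index.

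**Theorem 7.** *The pair $(\Psi_{\rm cut},F_{\rm cut})$ is consistent w.r.t. cut-off loss, and*
$$R(F_{\rm cut}\circ f)-R^*\le(q+1)\big(R_\Psi(f)-R_\Psi^*\big).$$

**Proof:** Let $S_\theta=\{i:f_i>\theta\}$. Integrating the two terms of the loss separately gives
$$\Psi_{\rm cut}(f,y)\ge\int_0^1L_{\rm cut}(S_\theta,y)\,d\theta,$$
with equality for $f\in\{0,1\}^q$. Hence $W^*(p)=l^*(p)$ and
$$W(p,f)-W^*(p)\ge\int_0^1\big(l(p,S_\theta)-l^*(p)\big)\,d\theta .$$
The integrand is nonnegative, and $S_\theta=F_{\rm cut}(f)$ on an interval of length at least $1/(q+1)$. Averaging over $x$ gives the bound. □

The next result is a surrogate form of the factor-two scheduling guarantee of Chekuri and Motwani (1999) and Margot et al. (2003). The minimizer is the minimum-norm base of Fujishige (1980).

**Theorem 8.** *For coverage loss and $\Psi=\Psi_{\rm cov}$,*
$$R(F_{\rm cov}\circ f)\le2R^*+2q\sqrt{2\big(R_\Psi(f)-R_\Psi^*\big)} .$$

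**Proof:** Let $f^*$ minimize $W(p,\cdot)$. The subgradient condition reads $f^*=\sum_{y\ne\emptyset}p_yu^y$, where $u^y$ is a probability vector supported on $\arg\min_{i\in y}f_i^*$. So, when $y\neq\emptyset$, we can draw a label $J\in y$ with $f_J^*=\min_{i\in y}f_i^*$, in such a way that $\Pr[J=i]=f_i^*$.

Put $Z=\sum_{i<j}\min(f_i^*,f_j^*)$. Every ranking $\pi$ satisfies
$$q\,l(p,\pi)\ge\sum_if_i^*(\pi(i)-1)\ge Z .$$

Let $\epsilon=\|f-f^*\|_\infty$. In the ranking $F_{\rm cov}(f)$, each label $j$ up to the last relevant one has $f_j^*\ge f_J^*-2\epsilon$, and $J$ is among these labels. Therefore
$$q\,l(p,F_{\rm cov}(f))\le\sum_{i\ne j}f_i^*\,I[f_j^*\ge f_i^*-2\epsilon]\le2Z+2\epsilon q^2 .$$
Strong convexity gives $\epsilon^2\le2(W(p,f)-W^*(p))$. The theorem follows by averaging over $x$ and applying Jensen's inequality. □

Some approximation is unavoidable for coverage itself.

**Proposition 9.** *Every convex surrogate that is consistent w.r.t. coverage has at least $2^q-q-1$ outputs.*

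**Proof:** We use Theorem 16 of Ramaswamy and Agarwal (2016). Let $a$ be optimal at $p$. Let $\mu$ be the dimension of the space of directions $v$ such that, for small $\epsilon>0$, both $p\pm\epsilon v$ are distributions at which $a$ is optimal. Their theorem gives $K\ge|\mathrm{supp}(p)|-\mu-1$.

At the uniform distribution all rankings tie. So $v$ is orthogonal to the constants and to every difference $L_{\rm cov}(\pi,\cdot)-L_{\rm cov}(\pi',\cdot)$. By (1) and adjacent transpositions, $\sum_{y\subseteq S}v_y$ depends only on $|S|$, and it vanishes for $S=[q]$. These sums determine $v$ by Möbius inversion, so $\mu\le q$. □

### 4.2. Inconsistency of Decompositions

We now state the main result.

**Theorem 10.** *Let $T,m,k\ge1$ and $b\ge2$ be integers such that*
$$q\ge(10b^5)^{2^T}k^{2^{T+1}-2}\qquad\text{and}\qquad b^2(5m)^{T+1}\le2^{k/2}.$$
*Let $L$ be coverage loss or cut-off loss. For every decomposition of depth $T$ and width $m$ there is a $p\in\Lambda$ on which its prediction $a$ satisfies*
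$$l(p,a)\ge1-\frac4b,\qquad\text{although}\qquad l^*(p)\le\frac{2T+3}b .$$

On the same distribution, the joint surrogates of Section 4.1 have limiting risk at most $(4T+6)/b$.

**Corollary 11.** *For every $\epsilon>0$ there is a $c>0$ such that the following holds for large $q$ and for both losses. For every surrogate of width at most $2^{c\sqrt q}$ and every prediction function $F$, there are a distribution and a sequence $f_n$ with*
$$R^*\le\epsilon,\qquad R_\Psi(f_n)\to R_\Psi^*,\qquad R(F\circ f_n)\ge1-\epsilon .$$

**Proof:** For each attainable vector $(p(\varphi_j))_j$, choose a minimizing sequence on which $F$ is constant. This is possible because there are finitely many predictions, and it defines a decomposition of depth one. Apply Theorem 10 with $b=\max(2,\lceil5/\epsilon\rceil)$ and $k=\lfloor\sqrt q/(10b^5)\rfloor$. □

For any fixed depth $T$, Theorem 10 gives the same gap up to width $\exp(c\,q^{1/(2^{T+1}-2)})$, where $c=c(T,\epsilon)>0$. The depth may also grow with $q$.

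**Corollary 12.** *For every $C$ there is a $C'$ such that the following holds for both losses. Decompositions of width at most $\exp((\log q)^C)$ and depth*
$$T\le\log_2\log_2q-\log_2\log_2\log_2q-C'$$
*have risk $1-o(1)$ on some distribution with Bayes risk $o(1)$.*

**Proof:** Take $b=\lceil\log_2q\rceil$ and $k=\lceil2(T+1)\log_2(5m)+4\log_2b\rceil$. Then $\log(10b^5k^2)=O(\log\log q)$, so $(10b^5k^2)^{2^T}\le q$ when $C'$ is large. □

To prove Theorem 10, we encode one multi-label problem inside a larger one. A random key determines a small *core* of labels. A learner who knows the core can discard it and see the inner problem. Targets chosen before the key is known reveal almost nothing about that problem. The encoding rests on the following lemma, proved in Section 6.2.

**Lemma 13.** *Let $c\ge2$ and $k\ge1$ be integers, and let $n=ck^2$. There are permutation-invariant distributions $\mu_0,\mu_1$ of a vector $\xi\in\{0,1\}^n$ such that:*

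1. *$\mu_0(\xi\ne0)\le4/(c-1)$ and $\mu_1(\xi\ne0)=1$;*
2. *$\mu_0(\xi_A=0)=\mu_1(\xi_A=0)$ for every $A\subseteq[n]$ with $|A|\le k$.*

**The encoding.** Given a label set $U$, apply Lemma 13 with $c=5b|U|$, and put
$$U^+=U\times[n]\times[2]\times[b],\qquad |U^+|=10b^2k^2|U|^2 .$$
The labels $(i,g,r,v)$ are the *children* of $i\in U$. A key is a uniformly random map $\kappa:U\times[n]\times[2]\to[b]$. Its core consists of the labels $(i,g,r,\kappa(i,g,r))$, and has density $1/b$ in $U^+$.

A set $z\subseteq U$ is encoded as a random set $z^+\subseteq U^+$ in two steps, with all draws independent.

1. For each $i\in U$, draw $\xi_i$ from $\mu_1$ if $i\in z$, and from $\mu_0$ otherwise.
2. For each *slot* $(i,g)\in U\times[n]$, put one label $(i,g,r,v)$ into $z^+$. Here $r$ is uniform on $[2]$. If $\xi_{i,g}=0$ then $v=\kappa(i,g,r)$, and otherwise $v$ is uniform on $[b]$.

Write $\mathcal C_\kappa P$ for the law of $z^+$ when $z\sim P$. For every $\kappa$ and $z$, the encoding has two properties.

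**(E1)** With probability at least $1-1/b$, every label of $z^+$ is in the core or is a child of a label of $z$. Indeed, the probability that $\xi_i\ne0$ for some $i\notin z$ is at most $4|U|/(c-1)\le1/b$.

**(E2)** For each $i\in z$, we can select a label of $z^+$ that is uniform among the children of $i$, independently for different $i$. To do so, choose $g$ uniformly among the nonzero coordinates of $\xi_i$ and take the label in slot $(i,g)$. Permutation invariance makes $g$ uniform on $[n]$, and $(r,v)$ is uniform by construction.

The following lemma, proved in Section 6.3, shows that the encoding hides its input.

**Lemma 14.** *For all distributions $P,P'$ on subsets of $U$ and every $[-1,1]$-valued function $\varphi$ on subsets of $U^+$,*
$$\mathbb E_\kappa\big((\mathcal C_\kappa P)(\varphi)-(\mathcal C_\kappa P')(\varphi)\big)^2\le2^{-k}.$$

**Proof of Theorem 10:** *Step 1: the construction.* Let $U_{T+1}=[b^2]\times[b]$. Let $\omega_{T+1}:[b^2]\to[b]$ be uniformly random, and put
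$$z_{T+1}=\{(s,\omega_{T+1}(s)):s\in[b^2]\}.$$
For $t=T,\dots,1$, let $U_t=U_{t+1}^+$, and let $z_t$ be the encoding of $z_{t+1}$ under an independent key $\omega_t$. The quantity $10b^2k^2|U_t|$ is squared at every step. Hence
$$|U_1|=\frac{(10b^5k^2)^{2^T}}{10b^2k^2}\le\frac qb .$$

Assign $\lfloor q/|U_1|\rfloor$ distinct labels of $[q]$ to each element of $U_1$ as its copies. Fewer than $q/b$ labels are left over. Let $y$ consist of the leftover labels and all copies of the elements of $z_1$. Let $p_\omega$ be the law of $y$ given $\omega$.

*Step 2: the family is keyed.* Let $\bar p_t$ be the law of $y$ when $z_{t+1}$ is replaced by the empty set. It depends only on $\omega_1,\dots,\omega_t$.

Fix all keys except $\omega_t$, and fix $\varphi:\mathcal Y\to[-1,1]$. The function $z_t\mapsto\mathbb E[\varphi(y)\mid z_t]$ is bounded by one. Neither this function nor the law of $z_{t+1}$ depends on $\omega_t$. Lemma 14 therefore gives
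$$\mathbb E_{\omega_t}|p_\omega(\varphi)-\bar p_t(\varphi)|\le2^{-k/2}.$$
Averaging over the later keys shows that the family is $(T,2^{-k/2})$-keyed. By the second hypothesis, Theorem 5(a) applies with $\eta=1/b$. Let $a=a(\omega_1,\dots,\omega_T)$ be the prediction it supplies.

*Step 3: the Bayes risk is small.* Put $G_{T+1}=z_{T+1}$. Let $G_t$ be the union of the core of $\omega_t$ and the children of $G_{t+1}$. Then $G_1$ has density at most $(T+1)/b$. By (E1), $z_1\subseteq G_1$ with probability at least $1-T/b$.

Let $G\subseteq[q]$ consist of the copies of $G_1$ and the leftover labels, so that $|G|/q\le(T+2)/b$. For every $p=(1-1/b)p_\omega+\nu/b$ with $\nu\in\Lambda$,
$$p(L_{\rm cut}(G,\cdot))\le\frac{T+2}b+\frac Tb+\frac1b=\frac{2T+3}b .$$
A ranking that lists $G$ first has coverage loss at most $L_{\rm cut}(G,y)$ for every $y$. This bounds $l^*(p)$ for both losses.

*Step 4: the prediction is poor.* Fix $\omega_1,\dots,\omega_T$, and let $\omega_{T+1}$ be random. Partition $U_1$ into $b^2$ equal parts, where part $s$ descends from $\{s\}\times[b]$. Applying (E2) $T$ times shows that $z_1$ contains $b^2$ independent labels, one uniform in each part.

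Suppose a set $B'\subseteq U_1$ has density at least $1/b$, and density $\beta_s$ in part $s$. Then
$$\Pr[z_1\cap B'=\emptyset]\le\prod_s(1-\beta_s)\le e^{-b}.$$
A set $B\subseteq[q]$ with $|B|\ge q/b$ contains either a leftover label or copies of at least $|U_1|/b$ elements. In both cases,
$$\Pr[y\cap B=\emptyset]\le e^{-b}.\tag{3}$$

We choose $B$ according to $a$.

- If $a$ is a ranking, let $B$ be its last $\lceil q/b\rceil$ labels.
- If $a$ is a set of size at most $q-q/b$, let $B$ be its complement.
- If $a$ is a larger set, let $B=[q]$.

In each case, $L(a,y)\ge1-1/b-1/q$ whenever $y$ meets $B$. The set $B$ does not depend on $\omega_{T+1}$, so (3) gives $\mathbb E_\omega\,p_\omega(y\cap B\ne\emptyset)\ge1-e^{-b}$.

The event in Theorem 5(a) has probability at least $1-1/b$. Hence some $\omega$ in that event has $p_\omega(y\cap B\ne\emptyset)\ge1-e^{-b}-1/b$. On the corresponding $p=(1-1/b)p_\omega+\nu/b$, the decomposition returns $a$, and
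$$l(p,a)\ge1-\frac3b-e^{-b}-\frac1q\ge1-\frac4b .$$
Together with Step 3, this proves the theorem. □

### 4.3. Decompositions of Greater Width or Depth

The next theorem shows how far these lower bounds could be improved. Part (b) adapts the standard weight-raising algorithm for vertex cover (see, e.g., Ghaffari et al., 2018).

**Theorem 15.** *(a) For both losses and every fixed $\epsilon>0$, some decomposition of depth one and width $2^{O(\sqrt q\log q)}$ has $l(p,a)\le l^*(p)+\epsilon$ for all $p$.*

*(b) For cut-off loss, some decomposition of depth $\lceil\log_2q\rceil+1$ and width $q$ has $l(p,a)\le4l^*(p)$ for all $p$.*

**Proof:** (a) The OR of at most $q$ bits is uniformly approximated within $\epsilon/2$ by a polynomial of degree $O(\sqrt{q\log(2/\epsilon)})$ (Buhrman et al., 1999). The indicator $I[y\not\subseteq S]$ is such an OR. By (1), both losses have approximations of this degree. Request the expectations of all monomials up to that degree, and minimize the approximate risk.

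(b) Let $N=\lceil\log_2q\rceil$ and $\varphi_i^0(y)=I[i\in y]/q$. For $t=0,\dots,N$, request $e_i^t=p(\varphi_i^t)$, and put $S_t=\{i:e_i^t\ge1/q\}$. Call $y$ *full* at time $t$ if $\sum_i\varphi_i^t(y)\ge1$. Obtain $\varphi_i^{t+1}(y)$ by doubling $\varphi_i^t(y)$ if $i\notin S_t$ and $y$ is not full, and by leaving it unchanged otherwise. Return $S_N$.

The targets never decrease, and induction gives $e_i^t\le2/q$ and $\sum_i\varphi_i^t(y)\le2$. If $i\in y\setminus S_N$, then $y$ is full at time $N$, since otherwise $\varphi_i^N(y)=2^N/q\ge1$. With $Z=\sum_ie_i^N$, we obtain $p(y\not\subseteq S_N)\le Z$ and $|S_N|/q\le Z$. On the other hand, every set $S$ satisfies
$$Z=\sum_{i\in S}e_i^N+\sum_{i\notin S}e_i^N\le\frac{2|S|}q+2p(y\not\subseteq S)=2l(p,S).$$
Hence $l(p,S_N)\le2Z\le4l^*(p)$. □

## 5. Consistency w.r.t. General Convex Losses

Projected subgradient descent minimizes a convex $O(1)$-Lipschitz loss on the unit ball of $\mathbb R^K$ to accuracy $\alpha$ in $O(1/\alpha^2)$ steps. Each step is a layer of width $K$. We show that polynomial depth is necessary, even when the layers are much wider.

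**Theorem 16.** *Let $T\ge1$, $N=T+1$, and let $n$ be an integer with $2^n\ge32N$. There is a loss $\Psi(f,y)$ with $N4^n$ outcomes $y$ that is convex and $\sqrt2$-Lipschitz on the Euclidean unit ball of $\mathbb R^K$, where $K=O(nN^3)$, and has the following properties. Call an output $f$ in the ball poor for $p$ if*
$$W(p,f)\ge\min_{\|f'\|_2\le1}W(p,f')+\tfrac14N^{-3/2}.$$

*(a) If $1024N^3(5m)^N\le2^{n/2}$, every decomposition of depth $T$ and width $m$ has a poor output for some $p$.*

*(b) If $4Tm/\tau\le2^{n/2}$, every randomized $T$-round algorithm with $m$ statistical queries of tolerance $\tau$ per round has a poor output with probability at least $1/2$, for some $p$ and some valid oracle.*

**Proof:** *The loss.* Let $\mathbb F$ be the field with $2^n$ elements, and put $\delta=1/(32N)$. Choose unit vectors $u_v\in\mathbb R^d$, for $v\in\mathbb F$, with $|\langle u_v,u_{v'}\rangle|\le\delta$ whenever $v\ne v'$. By Hoeffding's inequality, normalized random sign vectors achieve this with $d=O(nN^2)$.

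An outcome is a pair $(t,h)$, where $t\in[N]$ and $h(v)=\alpha v+\beta$ with $\alpha,\beta\in\mathbb F$. Write $f=(f_1,\dots,f_N)\in\mathbb R^{Nd}$, fix $f_0=u_0/\sqrt N$, and define
$$\Psi(f,(t,h))=\max_{v\in\mathbb F}\big\{\langle u_v,f_{t-1}\rangle-\langle u_{h(v)},f_t\rangle\big\}.$$
This loss is convex and $\sqrt2$-Lipschitz, and $|\Psi|\le2$ on the ball.

*The keyed family.* Let $\omega_0=0$, and let $\omega_1,\dots,\omega_N$ be independent and uniform in $\mathbb F$. Under $p_\omega$, the level $s$ is uniform in $[N]$, and $h$ is uniform subject to $h(\omega_{s-1})=\omega_s$. Define $\bar p_t$ by dropping this constraint for $s>t$.

Let $h$ be uniform, and let $\varphi$ be a function of $h$ with $|\varphi|\le1$. The values $h(v)$ are uniform and pairwise independent. So the centered functions of $h(v)$, for different $v$, form orthogonal subspaces. Bessel's inequality gives
$$\mathbb E_{v,v'}\big(\mathbb E[\varphi\mid h(v)=v']-\mathbb E\varphi\big)^2=2^{-n}\sum_v\big\|\mathbb E[\varphi\mid h(v)]-\mathbb E\varphi\big\|_2^2\le2^{-n}.$$
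For $s>t$, the pair $(\omega_{s-1},\omega_s)$ is uniform given $\omega_1,\dots,\omega_{t-1}$. Averaging over the levels shows that the family is $(T,2^{-n/2})$-keyed.

*The risks.* Consider the unit vector with blocks $f_t=u_{\omega_t}/\sqrt N$. On the support of $p_\omega$, the term $v=\omega_{t-1}$ in the maximum is zero, and every other term is at most $2\delta/\sqrt N$. So the minimum risk is at most $N^{-3/2}/16$.

For an arbitrary $f$, choosing $v=\omega_{t-1}$ at each level gives a telescoping sum:
$$W(p_\omega,f)\ge\frac1N\Big(\frac1{\sqrt N}-\langle u_{\omega_N},f_N\rangle\Big).$$
Suppose $f$ lies in the ball and does not depend on $\omega_N$. The Gram matrix of the $u_v$ has norm at most $1+\delta2^n$, so
$$\mathbb E\langle u_{\omega_N},f_N\rangle^2\le2^{-n}+\delta\le\frac1{16N}.$$
With probability at least $3/4$, this inner product is at most $1/(2\sqrt N)$. The excess risk is then at least $\frac7{16}N^{-3/2}$.

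For (a), apply Theorem 5(a) with $\eta=N^{-3/2}/32$. Its event intersects the event just described. Passing to the mixture leaves excess risk at least $(1-\eta)\frac7{16}N^{-3/2}-4\eta\ge\frac14N^{-3/2}$.

For (b), Theorem 5(b) makes the output poor with probability at least $3/4-1/4$ over $\omega$ and the coins. Some fixed $\omega$ attains this probability. □

Taking $n$ to be a large multiple of $\log N$ shows that algorithms with polynomially many queries of inverse-polynomial tolerance need $\Omega((K/\log K)^{1/3})$ rounds. Taking $n=N$ shows that $cK^{1/4}$ rounds require $m/\tau\ge2^{\Omega(K^{1/4})}$. In both cases the required accuracy is only inverse-polynomial in $K$.

## 6. Proofs of Lemmas

### 6.1. Proof of Lemma 6

The functions in $V'$ that vanish on $Z$ form a complement $H$ of $V$. Let $g_1,\dots,g_d$ be a basis of $H$. Choose $y_1,\dots,y_d$ to maximize $|D(y_1,\dots,y_d)|$, where $D=\det(g_j(y_i))_{i,j}$. The maximum is positive by linear independence. Define
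$$c_j(y)=\frac{D(y_1,\dots,y_{j-1},y,y_{j+1},\dots,y_d)}{D(y_1,\dots,y_d)} .$$
Then $c_j\in H$ and $c_j(y_i)=I[i=j]$, and maximality gives $|c_j|\le1$. In particular, the $c_j$ form a basis of $H$, and the $y_j$ are distinct points outside $Z$. A function in $V'$ that vanishes on $Z'$ lies in $H$ and has zero coordinates in this basis. So restriction to $Z'$ is injective, and it is bijective by a dimension count. □

### 6.2. Proof of Lemma 13

Consider the $k+2$ nodes $0,\,1,\,c,\,4c,\,\dots,\,k^2c$. For a node $t$, put $a_t=\prod_{s\ne t}(t-s)^{-1}$, where $s$ ranges over the other nodes. Lagrange interpolation gives $\sum_ta_tP(t)=0$ for every polynomial $P$ of degree at most $k$. The signs of the $a_t$ alternate.

Let $\nu_0$ be the distribution proportional to $|a_t|$ on the nodes where $a_t$ has the sign of $a_0$. Define $\nu_1$ likewise on the other nodes. Taking $P=1$ shows that the two normalizing constants agree. Hence $\nu_0$ and $\nu_1$ have the same moments up to order $k$. Also $\nu_1(0)=0$ and $\nu_0(1)=0$.

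We have $|a_0|^{-1}=c^k(k!)^2$ and
$$j^2\prod_{i\in[k]\setminus\{j\}}|j^2-i^2|=\tfrac12(k-j)!\,(k+j)!\,.$$
Therefore
$$\frac{|a_{cj^2}|}{|a_0|}=\frac{2(k!)^2}{(cj^2-1)(k-j)!\,(k+j)!}\le\frac2{(c-1)j^2}.$$
Summing over $j$ gives $\nu_0(t\ne0)\le4/(c-1)$.

To sample $\mu_i$, draw $t\sim\nu_i$ and then a uniform vector with $t$ ones. The first property follows. Given $t$, the probability that $\xi_A=0$ is $\prod_{j=0}^{|A|-1}(n-t-j)/(n-j)$. This is a polynomial of degree $|A|$ in $t$, which gives the second property. □

### 6.3. Proof of Lemma 14

View $z^+$ as a vector with one coordinate $(r,v)\in[2]\times[b]$ for each slot $s$. Inner products and densities refer to the uniform distribution on these vectors. Put
$$\chi_s(r,v)=b\,I[v=\kappa(s,r)]-1,\qquad\chi_A=\prod_{s\in A}\chi_s .$$
Given $\xi$, the density of $z^+$ is $\prod_{s:\,\xi_s=0}(1+\chi_s)=\sum_AI[\xi_A=0]\,\chi_A$. Hence
$$(\mathcal C_\kappa P)(\varphi)-(\mathcal C_\kappa P')(\varphi)=\sum_A\gamma_A\langle\varphi,\chi_A\rangle,\tag{4}$$
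where $\gamma_A=\Pr_P[\xi_A=0]-\Pr_{P'}[\xi_A=0]$. These coefficients do not depend on $\kappa$, and $|\gamma_A|\le1$.

Given $z$, the probability that $\xi_A=0$ factors over $i\in U$. If $|A|\le k$, Lemma 13 shows that no factor depends on $z$. Thus $\gamma_A=0$ for $|A|\le k$.

The parts of the key belonging to different slots are independent, and $\mathbb E_\kappa\chi_s(r,v)=0$. So the cross terms vanish when (4) is squared and averaged over $\kappa$. For the remaining terms, note that
$$\mathbb E_\kappa[\chi_s(r,v)\chi_s(r',v')]=I[r=r']\,\big(b\,I[v=v']-1\big).$$
This is the kernel of $\frac12\Pi$, where $\Pi$ is the orthogonal projection
$$(\Pi g)(r,v)=g(r,v)-\frac1b\sum_{v'}g(r,v').$$
Let $\Pi_A$ apply $\Pi$ in the slots of $A$ and average over all other slots. Then $\mathbb E_\kappa\langle\varphi,\chi_A\rangle^2=2^{-|A|}\|\Pi_A\varphi\|_2^2$.

Since $\Pi$ annihilates constants, the projections $\Pi_A$ are mutually orthogonal. The mean square of (4) is therefore at most
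$$\sum_{|A|>k}2^{-|A|}\|\Pi_A\varphi\|_2^2\le2^{-k}\|\varphi\|_2^2\le2^{-k}.\qquad\square$$

## 7. Conclusion and Future Work

We have shown that coverage separates joint convex surrogates from decompositions. One joint loss with $q$ outputs stays within a constant factor of the Bayes risk, while shallow decompositions can incur almost the largest possible coverage loss. This holds even when their targets involve label correlations of arbitrary order. Table 1 collects the results.

**Table 1:** Worst-case limiting risk. The symbol × means risk $1-o(1)$ when $R^*=o(1)$.

| Method | Coverage | Cut-off loss |
|---|---|---|
| Joint convex surrogate, $q$ outputs | $\le2R^*$ | $R^*$ |
| Depth 1, width $2^{o(\sqrt q)}$ | × | × |
| Depth 1, width $2^{O(\sqrt q\log q)}$ | $\le R^*+\epsilon$ | $\le R^*+\epsilon$ |
| Fixed depth $T$, width $\exp(o(q^{1/(2^{T+1}-2)}))$ | × | × |
| Depth $(1-\epsilon)\log_2\log_2q$, polynomial width | × | × |

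Several questions remain open. For cut-off loss at polynomial width, the depth needed for a constant factor lies between about $\log\log q$ and $\log q$. We do not know whether a convex surrogate of polynomial dimension can improve the factor two for coverage by a constant. Our hard distributions have many relevant labels and require large $q$, so bounds in terms of label cardinality would be useful. Finally, the loss in Theorem 16 is built for the proof, and the question of Dagan and Feldman for large-margin classification is not settled here.
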